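# THE PRICE OF CONTROLLER ORDER IN $H_\infty$ OUTPUT FEEDBACK FOR GAUSSIAN PLANTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the best $H_\infty$-gain $\gamma_k$ attainable by output feedback of order $k$ on a Gaussian random plant with $n$ states, $m\le n$ inputs, and $p\le n$ outputs. All states and measurements are disturbed, and all states and controls are penalized. Let $\Delta=mp+k(m+p)$. With probability tending to one as $n$ and $\Delta/n$ grow, $\log(2+\gamma_k)$ equals $n^2/\Delta+n/\min(m,p)$ up to absolute constant factors. This covers static, reduced order, and full order control, and a controller with this exponent is obtained by linear algebra. If $\Delta$ is below a small multiple of $n$, then with probability tending to one no controller of order $k$ is stabilizing.

**Key words.** reduced order synthesis, static output feedback, $H_\infty$-control, random matrices

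**AMS subject classifications.** 93B36, 93B52, 93D15, 60B20

## 1. Introduction.

The order needed to control a linear plant with $n$ states, $m$ inputs, and $p$ outputs has been studied since 1970, when Brasch and Pearson [3] assigned the poles of a generic plant with a controller of order about $n/\max(m,p)$. Kimura [7] showed that a static gain is enough if $m+p>n$, and Wang [18] weakened this to $mp>n$. Dynamic versions are given in [13]. In the other direction, generic static stabilizability requires $mp\ge n$ [4].

These results concern existence. Quantitative work for state feedback includes the conditioning of pole placement [9] and the exponential growth of control energy when inputs are few [11]. None of this gives the size of the best closed-loop gain at a prescribed order. That gain is the value of a nonconvex program with matrix inequality constraints [6], and even static stabilizability is NP-hard [1, 8].

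Noll, Torki, and Apkarian [10] solve the static program locally by a partially augmented Lagrangian method. To judge their solutions on random test plants, they compare them with the full order optimum [10, section 7.2]. They point out that this lower bound is not tight in general, and that poor actuation can produce a large gap. This raises a question. What is the global optimum for a typical plant, and how does it approach the full order value as states are added to the controller?

We answer it, up to constant factors in the exponent, for plants with independent Gaussian entries and the performance channel (2) below. Put

$$\Delta=mp+k(m+p),\qquad \kappa=\frac{n^2}{\Delta}+\frac{n}{\min(m,p)}. \tag{1}$$

The number $\Delta$ counts the parameters of a controller of order $k$. There are absolute constants $b,c>0$ such that the following hold as $n\to\infty$.

- With probability $1-o(1)$, every stabilizing controller of order $k$ has gain at least $ce^{c\kappa}$, and there is none if $\Delta\le cn$ (Theorem 4.4).
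- If $\Delta\ge bn$, an explicit controller of order at most $k$ has gain at most $e^{b\kappa}$, with probability at least $1-o(1)-e^{-c\Delta/n}$ (Theorem 6.4).

No logarithmic factor separates the two exponents, and the constants do not depend on any dimension.

Section 2 fixes the model. Sections 3 and 4 prove the lower bound, sections 5 and 6 the upper bound, and section 7 draws consequences.

Several ideas are borrowed. The lower bound is a hole probability estimate in the spirit of [15], and it uses a variant of the Gaussian Hessenberg reduction [17]. Splitting the sphere into classes in Lemma 5.2 follows a strategy familiar from [14]. Our dynamic controller is of Brasch–Pearson type, and the static one is a state-space form of Wang's perturbation of a dependent compensator [18, 12]. The main new tools are Lemma 3.2, which is uniform over dynamic controllers of arbitrary gain, and the observability estimate of Lemma 5.2.

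## 2. Problem setting.

We consider the plant

$$\dot x=Ax+w_1+Bu,\qquad y=Cx+w_2,\qquad z=(x,u), \tag{2}$$

with $x\in\mathbb R^n$, $u\in\mathbb R^m$, $y\in\mathbb R^p$, and $1\le m,p\le n$. A real controller

$$\dot\xi=A_K\xi+B_Ky,\qquad u=C_K\xi+D_Ky$$

has order $\dim\xi$ and transfer function $K(s)$. It is *stabilizing* if the closed-loop matrix is Hurwitz. Its *gain* is $\|T\|_\infty$, where $T$ is the closed-loop transfer function from $(w_1,w_2)$ to $z$. Let $\gamma_k\le+\infty$ be the infimum of the gain over stabilizing controllers of order at most $k$. The value $k=\infty$ means that the order is unrestricted.

A real matrix of any size is called *Gaussian* if its entries are independent $N(0,1/n)$. We use two hypotheses, the first being a special case of the second.

$(\mathcal H_1)$ The matrices $A,B,C$ are independent and Gaussian.

$(\mathcal H_2)$ The matrices $A-\bar A,B,C$ are independent and Gaussian, where $\bar A$ is deterministic and $\|\bar A\|\le1$.

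Transposing plant and controller preserves these hypotheses and $\gamma_k$, and exchanges $m$ and $p$.

Throughout, $n$ is large, and *w.h.p.* means with probability $1-o(1)$, uniformly in all other dimensions. The letter $c$ and the symbol $O(\cdot)$ denote absolute constants, which may change from line to line. Singular values are numbered increasingly, $\sigma_1\le\sigma_2\le\cdots$.

We use the following standard facts.

- The singular values of a Gaussian $r\times r'$ matrix, $r\ge r'$, differ from $\sqrt{r/n}$ by at most $(\sqrt{r'}+t)/\sqrt n$, except with probability $2e^{-t^2/2}$ [5, Theorem II.13]. Thus our Gaussian matrices have norm at most $3$ w.h.p.
- Chi-square variables satisfy $\mathbb P(\chi_r^2\le x)\le(ex/r)^{r/2}$ and $\mathbb E(\chi^2_r)^u=2^u\Gamma(r/2+u)/\Gamma(r/2)$ for $u>-r/2$.
- Shifting a centered Gaussian vector does not increase its probability of lying in a centered ball.
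- For $\eta\le1$, a subset of the unit ball of an $N$-dimensional real normed space contains an $\eta$-net with at most $(3/\eta)^N$ points.

## 3. Coefficient estimates.

Fix $\varepsilon=10^{-4}$ and $R=4/\varepsilon$. Let $\mathcal J$ be the set of integers in $[n/4,3n/4]$, and put

$$\beta_j=e^{(j-n)/2}(n/j)^{j/2}.$$

Up to polynomial factors, $\beta_j$ is the typical size of the $j$th coefficient of $\det(sI-A)$. We show that stability forces many coefficients to be far smaller, and that this is very unlikely.

**LEMMA 3.1.** *Let $\psi(t)=\sum a_jt^j$ be a real polynomial of degree at most $2n$ without zeros in $\{\operatorname{Re}t\ge0,\ |t|\le R\}$. Suppose*

$$|\psi(t)|\le\exp\big(n(|t|^2-1)/2+\varepsilon n\big)\qquad\text{for }|t|\le1. \tag{3}$$

*Then $|a_j|\le e^{-5\varepsilon n}\beta_j$ for at least $n/5$ indices $j\in\mathcal J$.*

*Proof.* Write $\psi=\psi_1\psi_2$, where $\psi_2=\prod(1-t/\lambda)$ collects the zeros with $|\lambda|>R$. On the unit disk, $|\log|\psi_2||\le4n/R=\varepsilon n$. The real polynomial $\psi_1$ is Hurwitz, so its coefficients have one sign and $|\psi_1(t)|\le|\psi_1(|t|)|$.

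Put $f(\tau)=|\psi_1(\sqrt\tau)|^{1/n}$ on $[0,1]$. For $\operatorname{Re}\lambda<0$, the function $|\sqrt\tau-\lambda|^2=\tau-2\sqrt\tau\operatorname{Re}\lambda+|\lambda|^2$ is positive and concave. Since $f$ is a constant times a product of at most $2n$ such functions, each to the power $1/(2n)$, it is concave. By (3), $f(\tau)\le e^{(\tau-1)/2+2\varepsilon}$.

Call $\tau$ exceptional if $f(\tau)>e^{(\tau-1)/2-6\varepsilon}$. If two exceptional points were at distance at least $1/4$, concavity at their midpoint would give $\cosh(1/16)\le e^{8\varepsilon}$, which is false. Hence $j/n$ is not exceptional for at least $n/5$ indices $j\in\mathcal J$. For these, Cauchy's estimate on $|t|=\sqrt{j/n}$ gives the claim. ∎

**LEMMA 3.2.** *There is an absolute $c_1>0$ with the following property. Let $B$ be a fixed $n\times m$ matrix with $m\le\varepsilon n/10$. Let $K(t)$ and the scalar function $g(t)$ be fixed and real analytic at $0$, with $g(0)\ne0$. For independent Gaussian $A,C$, write*

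$$g(t)\det\big(tI-A-BK(t)C\big)=\sum a_jt^j.$$

*Put $\Sigma=(I+BK(0)K(0)^TB^T)^{1/2}$ and $\omega=|g(0)|\det\Sigma$. Then the probability that $|a_j|\le\omega e^{-3\varepsilon n}\beta_j$ for at least $n/5$ indices $j\in\mathcal J$ is at most $e^{-c_1n^2}$.*

*Proof.* (1) Scale $g$ so that $\omega=1$. Let $Y(t)=tI-A-BK(t)C$. Choose a unit vector $\mathbf e\perp\operatorname{range}B$ and put $h=\mathbf e^TA$. The vector

$$g(t)\operatorname{adj}(Y(t))\,\mathbf e=\sum w_jt^j$$

depends only on $(I-\mathbf e\mathbf e^T)A$ and $C$, so it is independent of $h$. Since $\mathbf e^TY(t)=t\mathbf e^T-h$, we have $a_j=\mathbf e^Tw_{j-1}-hw_j$, with $w_{-1}=0$. Given all $w_i$ and $a_0,\dots,a_{j-1}$, the variable $a_j$ is therefore normal with variance $\mu_j^2/n$, where

$$\mu_j=\operatorname{dist}\big(w_j,\operatorname{span}(w_0,\dots,w_{j-1})\big).$$

We will show that

$$\mathbb P\big(\mu_j<e^{-2\varepsilon n}\beta_j\big)\le e^{-cn^2},\qquad j\in\mathcal J. \tag{4}$$

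Successive conditioning and a union bound over index sets then bound the probability in the lemma by $ne^{-cn^2}+2^n(\sqrt n\,e^{-\varepsilon n})^{n/5}$, as required.

(2) The matrix $G=\Sigma^{-1}(A+BK(0)C)$ is Gaussian. By Gaussian regression, $C=\Lambda G+C^\perp$ with $\Lambda$ deterministic and $C^\perp$ independent of $G$. We condition on $C^\perp$.

Expand $K(t)=\sum K_it^i$ and $Y(t)^{-1}\mathbf e=\sum x_jt^j$. Let $\mathcal X_j=\operatorname{span}(x_0,\dots,x_{j-1})$ and $\tau_j=\operatorname{dist}(x_j,\mathcal X_j)$. As $|g(0)\det Y(0)|=|\det G|$, we have $\mu_j=|\det G|\,\tau_j$. Comparing coefficients shows that $f_j=Gx_j$ satisfies

$$f_0=-\mathbf e,\qquad f_j=\Sigma^{-1}\Big(x_{j-1}-\sum_{i=1}^jBK_i(\Lambda f_{j-i}+C^\perp x_{j-i})\Big). \tag{5}$$

Orthonormalize the $f_j$ to get an orthogonal matrix $U=[u_0,\dots,u_{n-1}]$, continuing by a fixed rule in case of linear dependence. By (5), $u_j$ is a function of $G^{-1}u_0,\dots,G^{-1}u_{j-1}$.

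The law of $G^{-1}$ is invariant under right multiplication by orthogonal matrices. Given its first $j$ columns, it remains invariant under rotations of the other columns. Applying this for $j=0,\dots,n-1$ shows that $G^{-1}U$ has the law of $G^{-1}$. In other words, $\tilde G=U^TG$ is Gaussian.

(3) Let $v_0,v_1,\dots$ be the orthonormal vectors and $\rho_0,\rho_1,\dots>0$ the diagonal entries in the QR factorization of $\tilde G^{-1}$. Put $\mathcal F=\mathbb R\mathbf e+\operatorname{range}B$ and

$$\theta_i=\operatorname{dist}\big(v_i,\mathcal F+\operatorname{span}(v_0,\dots,v_{i-1})\big).$$

These numbers are almost surely positive for $i\le3n/4$. The range of $\Sigma^{-1}-I$ lies in that of $B$, so (5) gives $f_j\in x_{j-1}+\mathcal F$. By induction no linear dependence occurs for $j\le3n/4$, and

$$\tau_j=\rho_j\operatorname{dist}\big(f_j,\operatorname{span}(f_0,\dots,f_{j-1})\big)\ge\rho_j\operatorname{dist}(x_{j-1},\mathcal X_{j-1}+\mathcal F)=\rho_j\theta_{j-1}\tau_{j-1}.$$

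Since $\tau_0=\rho_0$, this yields

$$\mu_j\ge\big(|\det G|\,\rho_0\cdots\rho_j\big)\,\big(\theta_0\cdots\theta_{j-1}\big). \tag{6}$$

(4) The first factor in (6) is the volume spanned by the last $n-j-1$ rows of $\tilde G$. Its square has the law of

$$\frac{n!}{(j+1)!\,n^{n-j-1}}\;Z,\qquad Z=\prod_{i=j+2}^n\frac{\chi_i^2}{i},$$

with independent factors. The prefactor is at least $\beta_j^2/n$ by Stirling's formula. For $u=\lfloor\varepsilon n/32\rfloor$ we have $\mathbb EZ^{-u}\le\prod(1-2u/i)^{-u}\le e^{16u^2}$. Hence $\mathbb P(Z\le e^{-\varepsilon n})\le e^{-u\varepsilon n/2}$.

The second factor is the volume of the projection of an orthonormal basis of $\mathcal F$ onto $\mathcal X_j^\perp$. That space is spanned by the last $n-j$ rows of $\tilde G$, so it is uniformly distributed. Let $r=\dim\mathcal F\le\varepsilon n/5$. The squared volume has the law of $Z'=\det(G_1^TG_1)/\det(G_0^TG_0)$, where $G_0$ is Gaussian of size $n\times r$ and $G_1$ consists of $n-j$ of its rows.

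Up to the same constant, both determinants are products of $r$ independent chi-square variables with between $n/5$ and $n$ degrees of freedom. For $u=\lfloor n/40\rfloor$, Cauchy–Schwarz gives $\mathbb E(Z')^{-u}\le11^{ru}$. Hence $\mathbb P(Z'\le e^{-\varepsilon n})\le e^{-u\varepsilon n/2}$. This proves (4). ∎

## 4. Lower bounds.

In this section $(\mathcal H_1)$ holds and $m\le p$. To pass from one controller to all of them we need bounded parameters.

A controller of order $k$ has a normalized left coprime factorization $K=P^{-1}Q$ [19, Chapter 13]. Here $F=[P,\ Q]$ is real rational, proper, stable, of McMillan degree at most $k$, and $FF^*=I$ on the imaginary axis. Moreover, $\det P$ is the characteristic polynomial of a minimal realization of $K$ divided by a Hurwitz polynomial. Let $\mathfrak F_k$ be the set of these $F$, and put

$$\mathcal M_F(s)=\begin{bmatrix}sI-A&-B\\-Q(s)C&P(s)\end{bmatrix},\qquad\det\mathcal M_F=\det P\,\det(sI-A-BKC).$$

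If $K$ is stabilizing, $\det\mathcal M_F$ has no zero in $\operatorname{Re}s\ge0$.

**LEMMA 4.1.** *Suppose $\|A\|,\|B\|\le3$ and $K$ is stabilizing with gain $\gamma$. Then $\gamma\ge1/6$, and $\|\mathcal M_F(s)^{-1}\|\le10\gamma$ for $\operatorname{Re}s\ge0$.*

*Proof.* The first claim follows from $[-A,\ -B]\,T(0)=[I,\ 0]$. Let $s$ be imaginary with $P(s)$ invertible, and let $\mathcal M_F(s)(x,u)=(r_1,r_2)$. Put $(v,w_2)=F^*r_2$, so that $r_2=Pv+Qw_2$. Then

$$u-v=K(Cx+w_2),\qquad(sI-A)x=B(u-v)+r_1+Bv.$$

Thus $(x,u-v)=T(s)(r_1+Bv,w_2)$, and $\|\mathcal M_F(s)^{-1}\|\le4\gamma+1\le10\gamma$. The maximum principle for rational functions completes the proof. ∎

Let $\alpha$ run over the $m$-element subsets of $\{1,\dots,m+p\}$, and let $F_\alpha$ be the corresponding minor of $F$. The Cauchy–Binet formula gives

$$\det\mathcal M_F=\det(sI-A)\det\big(P-QC(sI-A)^{-1}B\big)=\sum_\alpha F_\alpha\varphi_\alpha, \tag{7}$$

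where

$$\varphi_\alpha(s)=\pm\det\begin{bmatrix}sI-A&B'\\C'&0\end{bmatrix}.$$

Here $B'$ consists of $i$ columns of $B$ and $C'$ of $i$ rows of $C$, the choice depending on $\alpha$.

**LEMMA 4.2.** *There is an absolute $\delta>0$ such that for $m\le\delta n$, w.h.p.*

$$\sum_\alpha|\varphi_\alpha(s)|\le\exp\big(n(|s|^2-1)/2+\varepsilon n/3\big)\qquad\text{for all }s\in\mathbb C. \tag{8}$$

*Proof.* The coefficient $\varphi_{\alpha j}$ of $s^j$ is a signed sum of at most $\binom nj(n-j)!\,n^i$ distinct square-free monomials of degree $n-j+i$ in the entries of the plant. These are orthogonal, so $\mathbb E\varphi_{\alpha j}^2\le\nu_j:=n!/(j!\,n^{n-j})$. Put $Z_\alpha=\sum_j\varphi_{\alpha j}^2/\nu_j$. Then $\mathbb EZ_\alpha\le n+1$, and by Cauchy–Schwarz

$$|\varphi_\alpha(s)|^2\le Z_\alpha\,n!\,n^{-n}e^{n|s|^2}.$$

For small $\delta$ there are at most $e^{\varepsilon n/4}$ sets $\alpha$. Now apply Markov's inequality to $\sum Z_\alpha^{1/2}$. ∎

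**LEMMA 4.3.** *Let $\zeta=(1-s)/(1+s)$. Each $F\in\mathfrak F_k$ can be assigned a representation*

$$F(s)=D_F+\zeta C_F(I_k-\zeta A_F)^{-1}B_F$$

*by real matrices of norm at most $1$, with the following property. For $\eta\le1$ there is a set $\mathfrak N\subset\mathfrak F_k$ of at most $(3/\eta)^{4\Delta}$ elements such that the four matrices of any $F\in\mathfrak F_k$ are within $3\eta$ of those of some $\tilde F\in\mathfrak N$.*

*Proof.* Choose a minimal realization in the variable $\zeta$ whose controllability Gramian is $I$. Then $A_FA_F^T+B_FB_F^T=I$, and Parseval's identity gives $C_FC_F^T+D_FD_F^T=I$. By polar decomposition,

$$A_F=(I-B_FB_F^T)^{1/2}U=(I-VV^T)U,$$

where $U$ is orthogonal and $V$ is a contraction with $m+p$ columns. An orthogonal change of basis makes $U$ block diagonal with blocks of size at most $2$, hence tridiagonal. Pad with zeros to reach size $k$.

The tuple $(U,V,B_F,C_F,D_F)$ now lies in the unit ball, for the maximum of the spectral norms, of a space of dimension at most

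$$3k+2k(m+p)+km+m(m+p)\le4\Delta.$$

Take an $\eta$-net among these tuples. ∎

**THEOREM 4.4.** *There is an absolute $c>0$ such that under $(\mathcal H_1)$, for all $1\le m,p\le n$ and $0\le k\le\infty$, the following hold w.h.p.*

1. *If $\Delta\le cn$, no controller of order at most $k$ is stabilizing.*
2. *$\gamma_k\ge ce^{c\kappa}$.*

*Proof.* Let $\rho=\min(\varepsilon/12,\sqrt{c_1/8})$. Choose $\delta\le\varepsilon/10$ so that Lemma 4.2 applies and

$$11^{2\delta}\le e^{\varepsilon/3},\qquad(\rho/18)^\delta\ge e^{-\varepsilon}.$$

We may take $m\le p$. If $m>\delta n$, then item 1 is vacuous and $\kappa$ is bounded, so Lemma 4.1 gives item 2. Assume $m\le\delta n$. Then w.h.p. (8) holds, $\|A\|,\|B\|,\|C\|\le3$, and $\sigma_1(B)\ge1/2$.

(1) *Controllers of any order.* Let $K$ be stabilizing with gain $\gamma$. The lower right block of $\mathcal M_F^{-1}$ has determinant $\det(sI-A)/\det\mathcal M_F$. By Lemma 4.1,

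$$\log|\det\mathcal M_F(s)|\ge\log|\det(sI-A)|-m\log(10\gamma),\qquad\operatorname{Re}s\ge0.$$

Average over the circle $|s-1/2|=1/4$. The left side is harmonic, and $|F_\alpha|\le1$. By (7) and (8), its mean is at most $n(-3/8+\varepsilon)$.

The mean of $\log|\det(sI-A)|$ is $\sum_i\log\max(1/4,|\lambda_i(A)-1/2|)$. By the circular law [16], the empirical spectral measure of $A$ converges in probability to the uniform measure on the unit disk. The logarithmic potential of that measure is $(|s|^2-1)/2$ inside the disk. So this mean is w.h.p. at least $n(-3/8+1/32-\varepsilon)$, and we obtain

$$\log(10\gamma)\ge\frac n{40m}. \tag{9}$$

If $k>\delta n$, then $n^2/\Delta\le n/(\delta m)$ and item 1 is vacuous for $c\le\delta$, so we are done. Assume from now on that $k\le\delta n$.

(2) *Closed-loop polynomials.* For $F\in\mathfrak F_k$ put $d_F(s)=\det((1+s)I-(1-s)A_F)$, which has no zero in $\operatorname{Re}s>0$. Define

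$$\pi_\alpha=d_FF_\alpha=\det\begin{bmatrix}(1+s)I-(1-s)A_F&B_{F,\alpha}\\-(1-s)C_F&D_{F,\alpha}\end{bmatrix},\qquad\psi_F=d_F\det\mathcal M_F=\sum_\alpha\pi_\alpha\varphi_\alpha,$$

where the subscript $\alpha$ selects columns. The polynomial $\pi_\alpha$ has degree at most $k$, and $|\pi_\alpha(s)|\le11^{k+m}$ for $|s|\le2$. By (8) and the choice of $\rho$ and $\delta$, the polynomial $\psi_F(s_0+t)$ satisfies (3) for every $s_0\in[\rho,2\rho]$.

The vector $\pi=(\pi_\alpha)$ has norm $|d_F|\det(FF^*)^{1/2}$. Thus $(1+s)^{-k}\pi$ is a polynomial of degree at most $k$ in $\zeta$, whose norm on $|\zeta|=1$ is $|\det(I-\zeta A_F)|$. By the maximum principle this norm is at least $1$ somewhere on the circle.

The interval $[\rho,2\rho]$ corresponds to a $\zeta$-interval in $[-1,1]$ of length at least $\rho$. By Bernstein's growth inequality, a polynomial of degree $k$ bounded by $1$ there is bounded by $(9/\rho)^k$ on the unit disk. We can therefore fix $s_F\in[\rho,2\rho]$ with

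$$\det P(s_F)\ne0,\qquad|\pi(s_F)|\ge\tfrac12(\rho/9)^k.$$

(3) *Exceptional events.* Write $\psi_F(s_F+t)=\sum a_jt^j$. Let $\mathcal B_F$ be the event that $\sigma_1(B)\ge1/2$ and that $|a_j|\le2e^{-5\varepsilon n}\beta_j$ for at least $n/5$ indices $j\in\mathcal J$.

Condition on $B$, and first give $A-s_FI$ the Gaussian law. Lemma 3.2 applies to $K(s_F+t)$ and $g(t)=(d_F\det P)(s_F+t)$. When $\sigma_1(B)\ge1/2$,

$$\omega\ge2^{-m}|g(0)|\det\big(I+K(s_F)K(s_F)^T\big)^{1/2}=2^{-m}|\pi(s_F)|\ge2e^{-2\varepsilon n}.$$

So $\mathcal B_F$ has probability at most $e^{-c_1n^2}$ under this law. The density of the true law with respect to it has second moment $e^{s_F^2n^2}$. By Cauchy–Schwarz,

$$\mathbb P(\mathcal B_F)\le e^{-c_1n^2/2+2\rho^2n^2}\le e^{-c_1n^2/4}.$$

Put $\eta=3\exp(-c_1n^2/(32\Delta))$. If $\eta>1$, then $n^2/\Delta$ is bounded and (9) suffices. Otherwise the set $\mathfrak N$ of Lemma 4.3 has at most $e^{c_1n^2/8}$ elements. Hence w.h.p. none of the events $\mathcal B_{\tilde F}$, $\tilde F\in\mathfrak N$, occurs. Assume this. Let $F\in\mathfrak F_k$ be stabilizing with gain $\gamma$, and let $\tilde F\in\mathfrak N$ approximate it.

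(4) *Item 1.* For $|s|\le2$, the polynomials $\pi_\alpha$ of $F$ and $\tilde F$ differ by at most $2n\eta\,11^{k+m}$. By (8) and Cauchy's estimate, the $j$th coefficients of $\psi_F(s_{\tilde F}+t)$ and $\psi_{\tilde F}(s_{\tilde F}+t)$ differ by at most $2n\eta e^{\varepsilon n}\beta_j$ for $j\in\mathcal J$. If $\Delta\le cn$ with $c$ small, this is at most $e^{-5\varepsilon n}\beta_j$. Lemma 3.1 applies to $\psi_F(s_{\tilde F}+t)$, so $\mathcal B_{\tilde F}$ occurs, a contradiction.

(5) *Item 2.* On $\Omega=\{\operatorname{Re}s\ge\rho,\ |s|\le R+1\}$, the modulus $|\zeta|$ stays below an absolute constant smaller than $1$. Hence $\|\mathcal M_F-\mathcal M_{\tilde F}\|=O(\eta)$ on $\Omega$.

If $\gamma\eta$ were below a suitable absolute constant, Lemma 4.1 would make $\mathcal M_{\tilde F}$ invertible on $\Omega$. Lemma 3.1 would then apply to $\psi_{\tilde F}(s_{\tilde F}+t)$, and $\mathcal B_{\tilde F}$ would occur. Therefore $\gamma\ge c/\eta$. Together with (9), this proves item 2. ∎

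## 5. Observability estimates.

Call a pair $(M,C)$ *$N$-observable* if

$$\sum_{0\le i<N}|CM^ix|^2\ge e^{-2N}|x|^2\qquad\text{for all }x.$$

This property persists when $N$ increases. We will show that $d$ Gaussian outputs give $N=O(n/d)$. The static design needs this for matrices $M$ which are not Gaussian, so we isolate the relevant properties.

**DEFINITION 1.** *Let $j_0,a\ge1$. A real $\nu\times\nu$ matrix $M$, $\nu\le n$, is $(j_0,a)$-regular if*

$$\sigma_j(sI-M)\ge(1+|s|)\Big(\frac j{2n}\Big)^a\qquad(s\in\mathbb C,\ j_0<j\le\nu), \tag{10}$$

$$\|M^i\|\le(2n/j_0)^a\,a^i\qquad(i\ge0). \tag{11}$$

**LEMMA 5.1.** *Let $M$ satisfy (10), and let $t\ge0$. Let $f$ be a polynomial of degree less than $N$ whose coefficient vector has norm $1$. Then $f(M)$ has at most $j_0N+6ne^{-t/(aN)}$ singular values below $e^{-t}$.*

*Proof.* Write $f(z)=f_0\prod_i(z-s_i)/(1+|s_i|)$. Each factor has modulus at most $1$ on the unit circle, so $|f_0|\ge1$. Put $M_i=(M-s_iI)/(1+|s_i|)$, and let $\mathcal G_i\subset\mathbb C^\nu$ be spanned by its right singular vectors of index greater than $j_0$.

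Let $\mathcal V\subset\mathbb C^\nu$ be spanned by the right singular vectors of $f(M)$ with singular value below $e^{-t}$. The vectors $x\in\mathcal V$ with $M_{i-1}\cdots M_1x\in\mathcal G_i$ for all $i$ form a subspace of dimension $v\ge\dim\mathcal V-j_0N$.

Suppose $v>0$. On any $v$-dimensional subspace of $\mathcal G_i$, the product of the singular values of $M_i$ is at least

$$\prod_{j=1}^v\Big(\frac j{2n}\Big)^a\ge\Big(\frac v{6n}\Big)^{av}.$$

These products multiply under composition. Hence $e^{-tv}\ge(v/6n)^{avN}$, that is, $v\le6ne^{-t/(aN)}$. ∎

**LEMMA 5.2.** *For every $a$ there is $b(a)$ with the following property. Let $2000\le d\le n$, let $M$ be fixed and $(\lfloor d/2000\rfloor,a)$-regular, and let $C$ be Gaussian with $d$ rows. Then w.h.p. $(M,C)$ is $\lceil b(a)n/d\rceil$-observable.*

*Proof.* (1) Put $L=n/d$, and let $J$ be the least integer with $64^J\ge2000L$. For $0\le i\le J$ define

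$$N_i=64^i,\qquad t_i=\tau\,8^{J+i},\qquad\mathcal K_i(x)=[x,Mx,\dots,M^{N_i-1}x].$$

We have $t_i/N_i=\tau8^{J-i}\ge\tau$ and $t_i\ge\tau\sqrt L$. Using (11), choose $\tau\ge1$, depending only on $a$, so large that

$$\|\mathcal K_i(x)\|_F\le e^{t_i/4}|x|,\qquad20L\le e^{t_i/4},\qquad6e^{-\tau8^r/(16a)}\le64^{-r}\quad(r\ge1). \tag{12}$$

Assign a unit vector $x$ to the class $\mathcal S_i$ if $i$ is the largest index with $\mathcal K_i(x)^T\mathcal K_i(x)\succeq e^{-2t_i}I$. The index $0$ always qualifies, so the classes cover the sphere. They do not depend on $C$.

(2) We claim that $\mathcal S_i$ contains a $6e^{-4t_i}$-net with at most $e^{dN_it_i}$ points. For $i=J$ the bound $e^{5nt_J}$ for the whole sphere suffices, since $n\le dN_J/2000$.

Let $i<J$ and $x\in\mathcal S_i$. There is a polynomial $f$ of degree less than $64N_i$, with unit coefficient vector, such that $|f(M)x|<e^{-8t_i}$. Replace $f$ by a point of a fixed $e^{-10t_i}$-net of such polynomials, with at most $e^{704N_it_i}$ elements. By (12), we still have $|f(M)x|\le2e^{-8t_i}$.

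It follows that $x$ is within $2e^{-4t_i}$ of the space $\mathcal E_f$ spanned by the right singular vectors of $f(M)$ with singular value below $e^{-4t_i}$. By Lemma 5.1 and (12),

$$\dim\mathcal E_f\le\frac{64\,dN_i}{2000}+n\,64^{\,i-J}\le\frac{65\,dN_i}{2000}.$$

Take an $e^{-4t_i}$-net of the unit ball of each $\mathcal E_f$. This covers $\mathcal S_i$ by at most

$$\exp\Big(704N_it_i+\frac{325}{2000}\,dN_it_i\Big)\le e^{dN_it_i}$$

balls of radius $3e^{-4t_i}$. Choosing a point of $\mathcal S_i$ in each ball which meets it proves the claim.

(3) For a net point $x'\in\mathcal S_i$, the entries of $C\mathcal K_i(x')$ form a normal vector of dimension $dN_i$ with covariance at least $e^{-2t_i}I/n$. Therefore

$$\mathbb P\big(\|C\mathcal K_i(x')\|_F\le2e^{-3t_i}\big)\le(4eLe^{-4t_i})^{dN_i/2}\le e^{-3dN_it_i/2}.$$

The sum over all net points and all $i$ is $o(1)$, because $dt_0\ge\sqrt n$. Outside these events, and when $\|C\|\le3$, every $x\in\mathcal S_i$ satisfies

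$$\|C\mathcal K_J(x)\|_F\ge\|C\mathcal K_i(x)\|_F\ge2e^{-3t_i}-18e^{t_i/4}e^{-4t_i}\ge e^{-3t_J}.$$

Since $N_J\le128000L$ and $t_J=\tau N_J$, the lemma follows. ∎

The next estimate is used to verify regularity.

**LEMMA 5.3.** *Let $\mathcal N\subset\mathbb C^\nu$, $\nu\le n$, be a fixed subspace of dimension $q+r$ with $r\ge4$, and put $\Lambda=2n/r$. Let $M_0$ be a fixed complex $q\times\nu$ matrix and $G$ a Gaussian one. Except with probability $\Lambda^{-r/2}$, we have $|(M_0+G)x|\ge c\Lambda^{-2}|x|$ on a subspace of codimension at most $2r$ in $\mathcal N$.*

*Proof.* Let $Y$ be the matrix of $M_0+G$ in an orthonormal basis of $\mathcal N$. Let $d_i$ be the distance of its $i$th row from the span of the others. The negative second moment identity [16] reads $\operatorname{tr}(YY^*)^{-1}=\sum d_i^{-2}$.

Given the other rows, $d_i\ge|(m_i+g_i)V|$ for some complex $\nu\times r$ isometry $V$, where $m_i,g_i$ are rows of $M_0,G$. The real linear map $g\mapsto gV$ has Gram matrix $\operatorname{Re}(VV^*)\succeq VV^*/2$, so $r$ of its singular values are at least $1/\sqrt2$. Thus $d_i^2$ stochastically dominates $\chi_r^2/(2n)$, and $d_i^{-2}$ has $L^{r/4}$-norm $O(\Lambda)$.

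By the inequalities of Minkowski and Markov, $\operatorname{tr}(YY^*)^{-1}=O(n\Lambda^3)=O(r\Lambda^4)$ except with probability $\Lambda^{-r/2}$. Then at most $r$ of the $q$ singular values of $Y$ are below $c\Lambda^{-2}$. The kernel accounts for $r$ further dimensions. ∎

**LEMMA 5.4.** *There are absolute constants $a_0,b_1$ with the following property. Let $A$ be the sum of a fixed matrix of norm at most $1$ and a Gaussian matrix, both of size $\nu\in[n/2,n]$. Then w.h.p. $A$ is $(j_0,a_0)$-regular for all $40\le j_0\le n$. If $C$ is an independent Gaussian matrix with $1\le d\le n$ rows, then w.h.p. $(A,C)$ is $\lceil b_1n/d\rceil$-observable.*

*Proof.* We may assume $\|A\|\le4$. This gives (11), and also (10) for $|s|\ge9$.

For $20\le r\le\nu/2$, apply Lemma 5.3 to $\nu-r$ rows of $sI-A$, with $\mathcal N=\mathbb C^\nu$. It gives $\sigma_{2r+1}(sI-A)\ge c\Lambda^{-2}$ except with probability $\Lambda^{-r/2}$. Singular values are $1$-Lipschitz in $s$, so a net of $O(\Lambda^4)$ points extends this to $|s|\le9$, with half the constant. The total failure probability is

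$$O\Big(\sum_{r}(2n/r)^{-r/4}\Big)=o(1).$$

Taking $r=\lfloor(j-1)/2\rfloor$ proves (10). Constants are absorbed into $a_0$ because $j/(2n)\le1/2$.

For $d\ge80000$, observability follows from Lemma 5.2. For smaller $d$ it suffices to prove $O(n)$-observability from one row of $C$. That row has norm at least $1/2$ w.h.p. Let $v_1$ be its normalized transpose, and run the Arnoldi process

$$h_iv_{i+1}=A^Tv_i-\sum_{l\le i}(v_l^TA^Tv_i)\,v_l,\qquad1\le i<\nu.$$

Given the previous steps, $h_i$ is the norm of a shifted Gaussian vector of dimension $\nu-i$. Hence

$$\mathbb E\prod h_i^{-1/2}\le\prod O\big((n/(\nu-i))^{1/4}\big)=e^{O(n)},$$

and w.h.p. $\prod h_i^{-1}\le e^{O(n)}$. Write $[v_1,\dots,v_i]=[v_1,A^Tv_1,\dots,(A^T)^{i-1}v_1]P_i$. The recursion gives

$$\|P_{i+1}\|\le(1+5/h_i)\|P_i\|\le9\|P_i\|/h_i.$$

So the inverse of the full Krylov matrix has norm $\|P_\nu\|\le e^{O(n)}$. ∎

## 6. Controller synthesis.

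We start with two deterministic lemmas. The first is a quantitative form of Bass's stabilization method [2].

**LEMMA 6.1.** *Let $(M,C)$ be $N$-observable, with $\|C\|\le3$ and $\|M^i\|\le\Gamma a^i$ for all $i$, where $a,\Gamma\ge1$. There is $H$ such that $\|H\|$ and $\sup_{\operatorname{Re}s\ge0}\|(sI-M-HC)^{-1}\|$ are at most $\Gamma^{O(1)}(5a)^{O(N)}$.*

*Proof.* The matrix $W=\int_0^\infty e^{-(M+2aI)^Tt}C^TCe^{-(M+2aI)t}\,dt$ satisfies $\|W\|\le5\Gamma^2$ and

$$M^TW+WM+4aW=C^TC.$$

With $M'=M+4aI$, this reads $M'^TWM'-M^TWM=4aC^TC$. For $x=M'^Nx'$, telescoping gives

$$x^TWx\ge\sum_{i<N}|CM^iM'^{N-1-i}x'|^2.$$

For $l<N$, expanding $M^l((M'-M)/4a)^{N-1-l}$ writes $M^l$ as a combination of the matrices $M^iM'^{N-1-i}$, with coefficients of absolute sum at most $1$. Hence $|CM^lx'|^2\le x^TWx$. Since $|x|\le\Gamma(5a)^N|x'|$, we get $\|W^{-1}\|\le N\Gamma^2(5ea)^{2N}$.

Put $H=-W^{-1}C^T/2$. Then $(M+HC)^TW+W(M+HC)=-4aW$. Thus $\|e^{(M+HC)t}\|\le(\|W\|\|W^{-1}\|)^{1/2}e^{-2at}$, and the claim follows. ∎

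Given integers $d,\ell$, consider $\ell\times\ell$ block matrices with blocks of size $d$. Let $S$ have blocks $-I$ on the diagonal, $I$ on the superdiagonal, and zeros elsewhere. Let $E$ be the last block column of the identity. Then $\|(sI-S)^{-1}\|\le\ell$ for $\operatorname{Re}s\ge0$.

**LEMMA 6.2.** *Let $(M^T,B^T)$ be $\ell$-observable, with $\|M\|,\|B\|\le4$. For any $W$ and $Z_*$ of appropriate sizes, the equations*

$$MZ+B\Theta+W=ZS,\qquad ZE=Z_*$$

*have a solution with $\|Z\|+\|\Theta\|\le e^{O(\ell)}(\|W\|+\|Z_*\|)$.*

*Proof.* In block columns, the equations are $Z_{i-1}=(M+I)Z_i+B\Theta_i+W_i$ for $1\le i\le\ell$, with $Z_\ell=Z_*$ and $Z_0=0$. They reduce to

$$\sum_{i=1}^\ell(M+I)^{i-1}B\Theta_i=-(M+I)^\ell Z_*-\sum_{i=1}^\ell(M+I)^{i-1}W_i.$$

By the binomial formula and the hypothesis, $[B,(M+I)B,\dots,(M+I)^{\ell-1}B]$ has a right inverse of norm at most $(2e)^\ell$. This bounds $\Theta$, and the recursion bounds $Z$. ∎

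A static controller has no states of its own, so we will let a subspace of the plant's state space play their role. The next lemma shows that the remaining dynamics are regular, however this subspace is related to $A$.

**LEMMA 6.3.** *There are absolute constants $a_1$ and $j_*>40$ with the following property. Let $A$ be a fixed $(40,a_0)$-regular $n\times n$ matrix with $\|A\|\le4$. Let $\hat X$ be a fixed real $n\times q$ isometry, $j_*\le q\le n/4$. Let $C_0,C_1$ be independent Gaussian matrices with $2q$ and $q$ rows. Put*

$$\Phi=(C_0\hat X)^\dagger C_0+\tfrac16C_1,\qquad\Pi=\hat X(\Phi\hat X)^{-1}\Phi,\qquad M=(I-\Pi)A\big|_{\ker\Phi}. \tag{13}$$

*With probability $1-o(1)-O(e^{-cq})$, we have $\|(\Phi\hat X)^{-1}\|\le2$ and $\|\Phi\|\le13\sqrt{n/q}$, and $M$ is $(j_0,a_1)$-regular for all $j_*\le j_0\le q$.*

*Proof.* (1) By the Gaussian singular value bounds, except with probability $O(e^{-cq})$ we have $\|C_0\|,\|C_1\|\le3$ and

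$$\sigma_1(C_0\hat X)\ge\tfrac14\sqrt{q/n},\qquad\|C_0A^i\hat X\|\le4^i(3+i)\sqrt{q/n}\quad(i\ge1).$$

As $\Phi\hat X=I+C_1\hat X/6$, the two norm bounds follow. We also get $\|\Phi A^i\hat X\|\le70^i$ for $i\ge1$. For $|s|\ge350$, therefore,

$$\|(\Phi\hat X)^{-1}\Phi A(sI-A)^{-1}\hat X\|\le2\sum_{i\ge1}(70/|s|)^i\le\tfrac12.$$

By Woodbury's formula, the resolvent of $A-\Pi A$ exists for these $s$ and is $O(\sqrt{n/q})$. Cauchy's formula gives $\|M^i\|=O(\sqrt{n/q})\,350^i$, which implies (11).

(2) Put $W_s=(I-\hat X\hat X^T)(sI-A)$. Since $\Pi$ maps into the range of $\hat X$, we have $|(sI-M)x|\ge|W_sx|$ on the complexification of $\ker\Phi$. By interlacing,

$$\sigma_j(sI-M)\ge\sigma_j(W_s)\ge\sigma_{j-q}(sI-A)\qquad(j>q).$$

This proves (10) for $j\ge2q$, with exponent $2a_0$.

(3) Let $r_*\le r<q$, where $r_*=\lceil8a_0\rceil+40$, and put $\Lambda=2n/r$. Fix $s$, and let $\mathcal N$ be spanned by the first $q+r$ right singular vectors of $W_s$. Then

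$$|W_sx|\ge\sigma_{r+1}(sI-A)\operatorname{dist}(x,\mathcal N)\ge\Lambda^{-a_0}\operatorname{dist}(x,\mathcal N).$$

Condition on $C_0$ and apply Lemma 5.3 to $6\Phi$. Except with probability $\Lambda^{-r/2}$, we have $|\Phi x|\ge c\Lambda^{-2}|x|$ on a subspace $\mathcal N'$ of codimension at most $2r$ in $\mathcal N$.

Let $x=x'+x''\in\ker\Phi$ with $x'\in\mathcal N'$ and $x''\perp\mathcal N$. Then $c\Lambda^{-2}|x'|\le|\Phi x''|\le13\Lambda|x''|$, so $|x''|\ge c\Lambda^{-3}|x|$. Such $x$ form a subspace of codimension at most $2r$ in $\ker\Phi$. Hence

$$\sigma_{2r+1}(sI-M)\ge c\Lambda^{-a_0-3}.$$

As $\|M\|=O(\Lambda)$, inequality (10) is immediate outside a disk of radius $O(\Lambda)$. Inside it we use a net of $O(\Lambda^{2a_0+8})$ points. The failure probability is $O(\Lambda^{-r/4})$, and its sum over $r$ is $o(1)$. Taking $r=\lfloor(j-1)/2\rfloor$ proves (10) for $j_*<j<2q$, with $j_*=2r_*$ and $a_1$ large. ∎

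**THEOREM 6.4.** *There are absolute constants $b,c>0$ such that under $(\mathcal H_2)$, if $\Delta\ge bn$, then*

$$\gamma_k\le e^{b\kappa}$$

*with probability at least $1-o(1)-e^{-c\Delta/n}$. The last term may be omitted if $k\ge\min(m,p)$. On this event, a controller achieving the bound can be computed with a number of exact arithmetic operations and square roots polynomial in $n$.*

*Proof.* By transposition we may now assume $p\le m$. Put $\ell=\lceil2b_1n/m\rceil=O(\kappa)$. We call a matrix *moderate* if its norm is at most $e^{O(\kappa)}$. A resolvent is moderate if this holds uniformly on $\operatorname{Re}s\ge0$. It suffices to find a controller whose matrices and closed-loop resolvent are moderate.

By Lemma 5.4, $(A^T,B^T)$ is w.h.p. $\ell$-observable. So for every moderate $n\times d$ matrix $H$, Lemma 6.2 gives moderate $Z,\Theta$ with

$$AZ+B\Theta=ZS,\qquad ZE=-H. \tag{14}$$

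(1) *The case $k\ge p$.* Here $\Delta\le3km$, so $k\ge\ell$ if $b$ is large. Put $d=\min(p,\lfloor k/\ell\rfloor)$. Then

$$\frac nd\le\frac np+\frac{2n\ell}k=O(\kappa).$$

Let $C_2$ consist of $d$ rows of $C$, and let $y_2$ be the corresponding measurements. By Lemmas 5.4 and 6.1, w.h.p. there is a moderate $H$ such that $A+HC_2$ has a moderate resolvent. With (14), define a controller of order $d\ell\le k$ by

$$\dot\xi=S\xi+E(y_2-C_2Z\xi),\qquad u=\Theta\xi.$$

In the coordinates $\xi$ and $\tilde x=x-Z\xi$, the undisturbed closed loop is

$$\dot{\tilde x}=(A+HC_2)\tilde x,\qquad\dot\xi=S\xi+EC_2\tilde x.$$

This system is triangular and has a moderate resolvent. The change of coordinates and its inverse are moderate, which settles this case.

(2) *The case $k<p$: choice of a subspace.* Now $\Delta\le3mp$, and we construct a static gain. Put

$$d=\lfloor p/(4\ell)\rfloor,\qquad q=d\ell\le p/4.$$

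For large $b$ we have $d\ge2000j_*$, $q\ge d\ge c\Delta/n$, and $n/d=O(\kappa)$.

Select disjoint groups of columns $B_1,B_2$ of $B$, of sizes $q$ and $\lceil m/2\rceil$. W.h.p. $\sigma_1(B_1)\ge1/4$. Condition on $B_1$, and use orthonormal coordinates whose first $q$ axes span its range. Let $A_{21},A_{22}$ be the lower blocks of $A$, and $B_{22}$ the lower block of $B_2$. By Lemma 5.4, $(A_{22}^T,B_{22}^T)$ is w.h.p. $\ell$-observable. Lemma 6.2 gives moderate $X_2,U_2$ with

$$A_{22}X_2+B_{22}U_2+A_{21}=X_2S,\qquad X_2E=0.$$

Put $X=\begin{bmatrix}I_q\\X_2\end{bmatrix}$. The columns of $AX+B_2U_2-XS$ and of $XE$ lie in the range of $B_1$. Hence there are moderate $U,V$ with

$$AX+BU=XS,\qquad XE=BV,\qquad\sigma_1(X)\ge1. \tag{15}$$

These matrices depend only on $A$ and $B$.

(3) *Output injection.* Since $3q+d\le p$, we can select disjoint groups of rows $C_0,C_1,C_2$ of $C$, of sizes $2q,q,d$. Let $\hat X$ be an orthonormal basis of the range of $X$, and define $\Phi,\Pi,M$ by (13).

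By Lemmas 5.4 and 6.3, $M$ is $(\lfloor d/2000\rfloor,a_1)$-regular and $\Phi$ and $(\Phi X)^{-1}$ are moderate, with probability $1-o(1)-O(e^{-cq})$. Given $A,B,C_0,C_1$, the restriction of $C_2$ to $\ker\Phi$ is Gaussian. Lemmas 5.2 and 6.1 therefore give, w.h.p., a moderate $H$ with range in $\ker\Phi$ such that

$$(I-\Pi)(A+HC_2)\big|_{\ker\Phi}=M+HC_2\big|_{\ker\Phi}$$

has a moderate resolvent.

(4) *The static gain.* Solve (14) for this $H$. For $\eta>0$ put

$$Y=X+\eta Z,\qquad\Pi_\eta=Y(\Phi Y)^{-1}\Phi.$$

At $\eta=0$ this projection is $\Pi$. All data are moderate, so we can choose $\eta=e^{-O(\kappa)}$ small enough that $(\Phi Y)^{-1}$ is moderate and, by a Neumann series,

$$M_\eta=(I-\Pi_\eta)(A+HC_2)\big|_{\ker\Phi}$$

has a moderate resolvent. By (14) and (15),

$$AY+B(U+\eta\Theta)=YS,\qquad BV=YE+\eta H. \tag{16}$$

Write $x=Y\xi+\tilde x$, with $\xi=(\Phi Y)^{-1}\Phi x$ and $\tilde x\in\ker\Phi$. By (13), both $\xi$ and $C_2\tilde x=C_2x-C_2Y\xi$ are linear functions of $Cx$ with moderate coefficient matrices. Thus

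$$u=(U+\eta\Theta)\xi+\eta^{-1}VC_2\tilde x$$

has the form $u=KCx$ with a moderate static gain $K$. By (16), the undisturbed closed loop is

$$\dot x=Y(S\xi+\eta^{-1}EC_2\tilde x)+(A+HC_2)\tilde x.$$

Equivalently,

$$\dot{\tilde x}=M_\eta\tilde x,\qquad\dot\xi=S\xi+\big(\eta^{-1}EC_2+(\Phi Y)^{-1}\Phi(A+HC_2)\big)\tilde x.$$

This system is again triangular with a moderate resolvent, and the change of coordinates and its inverse are moderate. For large $b$, the failure probability $O(e^{-cq})$ is at most $e^{-c\Delta/n}$ with a smaller $c$.

Both constructions use only matrix products, orthonormalization, and the solution of linear systems of polynomial size, including one Lyapunov equation. This proves the last assertion. ∎

## 7. Discussion.

Since $\kappa\ge1$, Theorems 4.4 and 6.4 combine into the following statement.

**COROLLARY 7.1.** *There are absolute constants $b,c>0$ such that under $(\mathcal H_1)$, if $\Delta=mp+k(m+p)\ge bn$, then*

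$$c\Big(\frac{n^2}\Delta+\frac n{\min(m,p)}\Big)\le\log(2+\gamma_k)\le b\Big(\frac{n^2}\Delta+\frac n{\min(m,p)}\Big)$$

*with probability at least $1-o(1)-e^{-c\Delta/n}$.*

For $m\le p$ and $\Delta\ge bn$ this gives three regimes.

| Controller order | $\log(2+\gamma_k)$, up to constant factors |
|---|---|
| $0\le k\le m$ | $n^2/(mp)$ |
| $m\le k\le nm/p$ | $n^2/(kp)$ |
| $k\ge nm/p$ | $n/m$ |

The first $m$ controller states change the exponent by at most a constant factor. After that the exponent is inversely proportional to the order, until it reaches the full order value.

For stabilization alone, suppose $mp\le cn/2$, with $c$ from Theorem 4.4. Then the two theorems show that w.h.p. the least stabilizing order equals $n/(m+p)$ up to constant factors. So for these plants, stabilization needs a fixed fraction of the order which Brasch and Pearson use for arbitrary pole placement.

We can now return to the comparison made in [10]. For a Gaussian plant with $mp/n\to\infty$, w.h.p.

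$$\frac{\log(2+\gamma_0)}{\log(2+\gamma_\infty)}\asymp\frac n{\max(m,p)}.$$

If $m=p$, the static exponent is of the order of the square of the full order exponent. When inputs and outputs are both scarce, even a globally optimal static controller is therefore very far from the full order bound. When either $m$ or $p$ is proportional to $n$, the two exponents are comparable.

The results have limits. We have not determined the best constants or treated stabilizability in the window $cn<\Delta<bn$. The controller of Theorem 6.4 has the optimal exponent only up to a constant factor, and we do not show that a local optimization method finds the optimum. Finally, the test plants of [10] are generated so as to be statically stabilizable, whereas ours are not conditioned in this way. Their distribution would require a separate analysis.
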